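\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm,algpseudocode,natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\algrenewcommand{\algorithmicrequire}{\textbf{Input:}}
\algrenewcommand{\algorithmicensure}{\textbf{Output:}}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
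\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\KL}{\operatorname{KL}}

\title{Optimal Confidence Bands for Joint Distributions\\ and Percentile Ranks under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact asymptotic width of simultaneous confidence bands for a $d$-variate distribution function under local differential privacy. For bounded densities, the smallest half-width is an explicit constant times $(\log n)^{d+1/2}/\sqrt n$. The constant is found for every dimension, every fixed privacy level, and every polynomially growing target grid, as well as for the whole cube. A noninteractive protocol in which each user releases one noisy angle attains it, and any smaller constant drives worst-case coverage to zero, even with full interaction. For $d\ge2$ the constant undergoes a transition. Minimizing pointwise variance and applying a union bound is optimal up to a critical grid size and strictly suboptimal beyond it. The converse rests on an inequality that bounds a Gaussian maximum through the trace of its precision matrix. The same width is optimal for joint percentile-rank probabilities when the marginal quantiles must be learned, and the band on the whole cube can be maintained uniformly in time.
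\end{abstract}

\section{Introduction}\label{sec:intro}

A child raised in the poorest fifth of U.S. families reaches the richest fifth with probability 4.4\% in Charlotte and 12.9\% in San Jose \citep{Chetty2014}. Such figures involve two percentile ranks at once, so marginal quantiles do not determine them. They are read from a joint cumulative distribution function (CDF), often after the entire table has been inspected, and an error statement should therefore cover every entry. Without privacy, the empirical CDF gives a band of width $O(n^{-1/2})$ in each fixed dimension \citep{Kiefer1961}. We find what replaces this width when users randomize their records before releasing them.

Under local differential privacy (LDP), all spatial scales compete for the information in a report. \citet{LiuHu2026} construct simultaneous intervals for $k$ quantiles of one variable, with half-width $O(n^{-1/2}\log^{3/2}k)$ at fixed privacy. They first reduce the variance of scores decoded from a shared tree report, and then calibrate the maximum error. They give no converse, observe that learning the quantile locations is costly, and leave shorter reports and validity over time as open directions. Their construction prompts our question: how narrow can a band be when the channel itself is designed for the maximum error? The two steps interact most strongly for joint distributions, where each coordinate has its own scale and the scales are only partially ordered.

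Earlier bounds do not resolve the logarithmic order of this problem. The factorization mechanism of \citet{ENU2020}, with the norm estimates of \citet{MNT2020}, has maximum error $O(n^{-1/2}\log^{d+1/2}k)$ on a grid with $k$ points per axis; hierarchical mechanisms \citep{Cormode2019} are the standard practical choice. The lower bound of \citet{ENU2020} is restricted to noninteractive protocols and omits the logarithm that comes from the maximum. \citet{LiuChangHu2026} find the order $n^{-1}\log^2n$ of the integrated squared CDF risk for $d=1$, with interaction allowed. \citet{Aamand2025} determine the sequential sample complexity of a single quantile on a finite domain. In the central model, \citet{BDL2026} determine the order of the maximum error of one-dimensional prefix sums. We know of no earlier matching lower bound under LDP for $d\ge2$, and of no earlier candidate for the constant.

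For independent observations with a bounded density on $[0,1]^d$, our targets are
\[
 F(t)=\Pp(X_1\le t_1,\ldots,X_d\le t_d),
 \qquad t\in\cT_n=\{0,1/k_n,\ldots,1\}^d,
\]
where $k_n=\infty$ means $\cT_n=[0,1]^d$. We identify the smallest half-width of a band with simultaneous coverage $1-\alpha$, up to a factor $1+o(1)$. For a bivariate CDF on the whole square at privacy level $\eps$, it is
\begin{equation}\label{eq:bivariate}
 \frac{\sqrt2-1}{2\pi^2}\left(\frac{3+\sqrt2}{5}\right)^{3/2}
 \frac{(\log n)^{5/2}}{\sinh(\eps/2)\sqrt n}.
\end{equation}

Our first step is a channel that loses no information to first order. Each user projects the record on a random frequency and releases the resulting angle with two-level noise. This is the noise of the wheel mechanism \citep{Wang2020}, a continuous counterpart of subset selection \citep{YeBarg2018}. Because a step function is invariant under dilation, every harmonic of the released angle estimates the same CDF. Combining the harmonics follows the same-report fusion idea of \citet{LiuHu2026}. We then allocate users to frequencies with the maximum error in view. The errors resemble a nonhierarchical generalized random energy model \citep{BK2006}, and a concave majorant enters as it does in \citet{BovierKurkova2004}.

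Our second step shows that no protocol does better. Every private transcript has an information matrix of bounded trace, but interaction allows this matrix to depend on the data and to have no useful structure. We bound the maximum of a Gaussian field from below in terms of that trace alone. The bound uses one coupling of white noise with a random location, chosen before the protocol is known. A transport argument transfers it to the actual posterior in dimensions up to $n^{1/2-o(1)}$, which the exact constant requires.

Section~\ref{sec:method} constructs the protocol. Section~\ref{sec:theory} states the optimality theorem and its consequences, and Section~\ref{sec:bonferroni} compares the constant with Bonferroni calibration. Section~\ref{sec:conclusion} concludes. The appendices contain all proofs.

\section{Shared angular scores and joint bands}\label{sec:method}

An $\eps$-LDP protocol produces a public transcript whose density given the records $x_1,\ldots,x_n$, relative to a fixed measure, has the form
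\begin{equation}\label{eq:protocol}
 \prod_{i=1}^n\phi_i(z,x_i),
 \qquad
 \phi_i(z,x)\le e^\eps\phi_i(z,x')
 \quad\text{for almost all }(z,x,x').
\end{equation}
Public randomness is part of $z$. In a sequential protocol, $\phi_i$ is the conditional density of the $i$th report. In a fully interactive blackboard protocol, users may speak repeatedly under a total budget $\eps$, and $\phi_i$ is the product of the densities of the messages of user $i$.

Write $\|\cdot\|_{\cT_n}$ for the supremum over $\cT_n$, and set
\[
 L=\tfrac12\log n,\qquad
 \nu_\eps=\frac{4e^\eps}{(e^\eps-1)^2},\qquad
 \kappa=\lim_{n\to\infty}\min\left\{1,\frac{\log k_n}{L}\right\}.
\]
Thus $k_n=n^{\kappa/2+o(1)}$ when $\kappa<1$. The index $r$ runs over coordinates, and $|l|=\sum_rl_r$ for a nonnegative vector $l$.

\subsection{The polytope of scales}\label{sec:polytope}

A box with side lengths $e^{-s_1L},\ldots,e^{-s_dL}$ has probability $o(n^{-1/2})$ when $|s|>1$. The grid does not resolve it when some $s_r>\kappa$. The relevant scales, and their volume profile, are therefore
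\[
 \Delta=\{s\in[0,\kappa]^d:|s|\le1\},
 \qquad
 v(a)=\vol\{s\in[0,a]^d:|s|\le1\}.
\]
Let $\kappa_d$ be the largest maximizer of $v(a)/a$ on $(0,1]$.

\begin{lemma}[Shape of the volume profile]\label{lem:shape}
The ratio $v(a)/a$ is nondecreasing on $(0,\kappa_d]$, and $\kappa_1=1$. If $d\ge2$, then $\kappa_d<1$, $v'(\kappa_d)=v(\kappa_d)/\kappa_d$, and $v'$ is continuous, positive, and nonincreasing on $[\kappa_d,1)$.
\end{lemma}

Put $b=\min(\kappa,\kappa_d)$. The least concave majorant of $v$ on $[0,\kappa]$ has slope $\lambda(a)=v(b)/b$ for $a\le b$ and $\lambda(a)=v'(a)$ for $a>b$. Define
\begin{equation}\label{eq:A}
 A_d(\kappa)=\int_0^\kappa\lambda(a)^{2/3}\,da
 =b^{1/3}v(b)^{2/3}+\int_b^\kappa v'(a)^{2/3}\,da
\end{equation}
and
\begin{equation}\label{eq:w}
 w_n=\frac{\sqrt{2d\,\nu_\eps}}{\pi^d}\,A_d(\kappa)^{3/2}\,
 \frac{L^{d+1/2}}{\sqrt n}.
\end{equation}

\subsection{Frequency shells and user allocation}\label{sec:shells}

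The $2\pi$-periodic indicator of $(0,\pi)$ has Fourier coefficients $\beta_0=1/2$, $\beta_j=1/(\pi\ii j)$ for odd $j$, and $\beta_j=0$ otherwise. Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals one on $[0,1/e]$, and vanishes on $[1,\infty)$. The functions
\[
 \chi_0(j)=\chi(j),\qquad
 \chi_l(j)=\chi(e^{-l}j)-\chi(e^{1-l}j)\quad(l\ge1)
\]
are nonnegative and sum to one.

Fix $\gamma>0$ and put $L_+=(1+\gamma)L$. Fix knots $0=a_0<a_1<\cdots<a_Q=\kappa$ with $a_1=b$. The $p$th shell $\cL_p$ consists of the $l\in\{0,1,\ldots\}^d$ with
\[
 l/L_+\in\Delta,\qquad a_{p-1}<\|l\|_\infty/L_+\le a_p,
\]
and $l=0$ is placed in $\cL_1$. For $j\in\mathbb Z^d$, set
\[
 \beta_j^{(p)}=\sum_{l\in\cL_p}\prod_{r=1}^d\chi_{l_r}(j_r)\beta_{j_r},
 \qquad B_p=\sum_j|\beta_j^{(p)}|.
\]
The share $\rho_p$ of users assigned to shell $p$ is given by
\begin{equation}\label{eq:allocation}
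 \lambda_p=\frac{v(a_p)-v(a_{p-1})}{a_p-a_{p-1}},\qquad
 A_*=\sum_{p=1}^Q\lambda_p^{2/3}(a_p-a_{p-1}),\qquad
 \rho_p=\frac{\lambda_p^{2/3}(a_p-a_{p-1})}{A_*}.
\end{equation}
Lemma~\ref{lem:shape} gives $\lambda_1\ge\cdots\ge\lambda_Q>0$. Moreover, $A_*\to A_d(\kappa)$ as the mesh of the knots in $[b,\kappa]$ tends to zero.

\subsection{Harmonic scores from one report}\label{sec:scores}

Let $N$ be a random angle in $[-\pi,\pi]$. Relative to the uniform law, its density is $(e^\eps+1)/2$ on $|u|\le\pi/(e^\eps+1)$ and $(e^\eps+1)/(2e^\eps)$ elsewhere. This density has variance $1/\nu_\eps$ under the uniform law. For a fixed number $M$ of harmonics, put
\[
 c_m=\E\cos(mN),\qquad \Gamma=\sum_{m=1}^Mc_m^2>0.
\]
By Parseval's identity, $2\Gamma\uparrow1/\nu_\eps$ as $M\to\infty$.

A user first moves the record $X$ halfway to the center of its grid cell, obtaining $X'$; if $k_n=\infty$, then $X'=X$. This leaves the CDF on $\cT_n$ unchanged. Given a public query $(p,j)$, the user releases
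\begin{equation}\label{eq:report}
 Z=\ip j{X'}/M+N\pmod{2\pi}.
\end{equation}
For every input, the density of $Z$ takes the same two values, whose ratio is $e^\eps$. The report is thus $\eps$-LDP. The server decodes
\begin{equation}\label{eq:score}
 S(t)=\frac{B_p}{\rho_p\Gamma}\operatorname{Re}
 \left[\frac{\beta_j^{(p)}}{|\beta_j^{(p)}|}
 \sum_{m=1}^Mc_m\exp\{\ii m(\ip jt/M-Z)\}\right].
\end{equation}

\begin{algorithm}[htbp]
\caption{Noninteractive LDP band for a joint distribution function}\label{alg:main}
\begin{algorithmic}[1]
\Require horizon $n$; grid $\cT_n$; privacy level $\eps$; tolerance $\eta$; tuning $(\gamma,M,a_1,\ldots,a_Q)$.
\State Independently for each user $i$, draw a shell $p_i$ with probabilities \eqref{eq:allocation}, and then a frequency $j_i$ with probabilities $|\beta_j^{(p_i)}|/B_{p_i}$.
\State Collect the report \eqref{eq:report} and form its score $S_i$ from \eqref{eq:score}.
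\Ensure $\wh F=n^{-1}\sum_{i=1}^nS_i$ and the band $\wh F(t)\pm(1+\eta)w_n$, $t\in\cT_n$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Score moments]\label{prop:moments}
Under Assumption~\ref{ass:main} below and with fixed tuning,
\[
 B_p=\{1+o(1)\}(L_+/\pi)^d\{v(a_p)-v(a_{p-1})\},
 \qquad \|\E S_i-F\|_{\cT_n}=o(n^{-1/2}).
\]
For all $t\in\mathbb R^d$, we have $|S_i(t)|=O(L^d)$ and
\[
 \E[S_i(t)^2\1\{p_i=p\}]=\{1+o(1)\}\frac{B_p^2}{2\Gamma\rho_p}.
\]
The estimates are uniform in $t$ and in the density.
\end{proposition}

The factor $1/\pi$ per coordinate is the one familiar from factorizations of prefix sums \citep{FHU2023}. Rounding $Z$ to a multiple of $1/n$ changes each score by $O(L^d/n)$, so reports of $O(\log n)$ bits suffice.

\section{Theoretical guarantees}\label{sec:theory}

We state the model and the optimality theorem, then the inequality behind the converse, and finally two consequences.

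\subsection{Assumptions}

\begin{assumption}[Sampling and grid growth]\label{ass:main}
The dimension $d\ge1$, the privacy level $\eps>0$, and a bound $D>1$ are fixed. The records are i.i.d. with a density in the class $\cP$ of densities on $[0,1]^d$ bounded by $D$. The limit $\kappa$ exists and is positive.
\end{assumption}

The density need not be continuous or bounded away from zero, and Algorithm~\ref{alg:main} does not use $D$. For $\alpha\in(0,1)$, let $w_n^*(\alpha)$ be the infimum of all $w$ for which some protocol \eqref{eq:protocol} and some estimator $\wt F$ satisfy
\[
 \inf_{f\in\cP}\Pp_f\{\|\wt F-F\|_{\cT_n}\le w\}\ge1-\alpha.
\]

\subsection{Optimal width}

\begin{theorem}[Exact minimax width]\label{thm:main}
Suppose Assumption~\ref{ass:main} holds, and fix $\eta\in(0,1)$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item There are a fixed tuning of Algorithm~\ref{alg:main} and $c>0$ such that, for all large $n$,
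\[
 \sup_{f\in\cP}\Pp_f\{\|\wh F-F\|_{\cT_n}>(1+\eta)w_n\}\le n^{-c}.
\]
\item Uniformly over all protocols \eqref{eq:protocol} and all estimators $\wt F$,
\[
 \inf_{f\in\cP}\Pp_f\{\|\wt F-F\|_{\cT_n}\le(1-\eta)w_n\}\longrightarrow0.
\]
For $d\ge2$, the infimum may be restricted to densities with uniform marginals.
\end{enumerate}
Consequently, $w_n^*(\alpha)/w_n\to1$ for every $\alpha\in(0,1)$.
\end{theorem}

Part (ii) also covers bands of random width. Applied to the midpoint of any band with coverage $1-\alpha$ over $\cP$, it gives a density under which the largest half-width exceeds $(1-\eta)w_n$ with probability at least $1-\alpha-o(1)$. By inclusion--exclusion, $(\log n)^{d+1/2}/\sqrt n$ is also the minimax order for the probabilities of all axis-parallel boxes. No fixed amount of smoothness improves this order; see Remark~\ref{rem:smooth}.

\subsection{Gaussian maxima under an information budget}

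The exponent $2/3$ in \eqref{eq:A} comes from the optimal allocation of users. In the converse it comes from the following inequality.

\begin{proposition}[Trace inequality]\label{prop:trace}
Let $G$ be a standard Gaussian vector in a finite-dimensional Euclidean space with a seminorm $\|\cdot\|_\star$. Let $Y$ be a random vector, possibly dependent on $G$, such that $\ip xY\le\|x\|_\star$ for all $x$. Let $\mathsf s_1,\mathsf s_2,\ldots$ be the singular values of $\E[YG^\top]$. Then, for every positive definite $J$,
\[
 \E\|J^{-1/2}G\|_\star\ge
 \frac{\bigl(\sum_j\mathsf s_j^{2/3}\bigr)^{3/2}}{\sqrt{\tr J}}.
\]
\end{proposition}

In our application $J$ is an approximate posterior precision, and privacy gives $\tr J\le\{1+o(1)\}n/\nu_\eps$ for almost every transcript. The numerator does not involve $J$. It therefore suffices to construct one good pair $(Y,G)$.

\subsection{Unknown quantile locations and streaming bands}

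Let $F_1,\ldots,F_d$ be the marginal CDFs. The joint percentile-rank probabilities are the values of the copula,
\[
 C(u)=\Pp\{X_r\le F_r^{-1}(u_r)\text{ for all }r\le d\},
 \qquad u\in\cT_n.
\]
The spatial locations of these targets are unknown.

\begin{corollary}[Joint percentile ranks]\label{cor:copula}
Let $d\ge2$, and replace $\cP$ by the laws on $[0,1]^d$ whose marginal densities and copula density are bounded by $D$. The minimax half-width for $\{C(u):u\in\cT_n\}$ is $\{1+o(1)\}w_n$. Two consecutive cohorts, with one report per user, attain it. Knowing the marginals does not reduce it.
\end{corollary}

\begin{corollary}[Time-uniform bands]\label{cor:time}
Let $k_n=\infty$ and fix $\eta,\alpha\in(0,1)$. There are a noninteractive $\eps$-LDP protocol for an infinite stream, estimators $\wh F_n$ based on its first $n$ reports, and a deterministic $n_0$ such that
\[
 \inf_{f\in\cP}\Pp_f\{\|\wh F_n-F\|_\infty\le(1+\eta)w_n
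 \text{ for all }n\ge n_0\}\ge1-\alpha.
\]
\end{corollary}

Thus neither learning the target locations nor monitoring the band indefinitely changes the leading constant.

\section{Comparison with Bonferroni calibration}\label{sec:bonferroni}

By Proposition~\ref{prop:moments} and the Cauchy--Schwarz inequality, the pointwise variance is asymptotically smallest when $\rho_p$ is proportional to $B_p$. As $\gamma\downarrow0$ and $M\to\infty$, the resulting standard error is $\sqrt{\nu_\eps/n}\,(L/\pi)^dv(\kappa)$. A union bound over the $e^{d\kappa L+o(L)}$ resolvable targets multiplies it by $\sqrt{2d\kappa L}$. This gives \eqref{eq:w} with $\sqrt\kappa\,v(\kappa)$ in place of $A_d(\kappa)^{3/2}$.

\begin{proposition}[Critical grid size]\label{prop:bonferroni}
We have $A_d(\kappa)^{3/2}\le\sqrt\kappa\,v(\kappa)$, with equality if and only if $\kappa\le\kappa_d$. At $\kappa=1$, the ratio of the two sides is $O(\sqrt{\log d/d})$ as $d\to\infty$.
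\end{proposition}

For $d\ge2$ there are three regimes. When $\kappa\le1/d$, we have $v(\kappa)=\kappa^d$ and
\[
 w_n\sim\sqrt{2d\,\nu_\eps}\,\pi^{-d}(\log k_n)^{d+1/2}/\sqrt n.
\]
When $1/d<\kappa\le\kappa_d$, boxes of small volume can be ignored, and the union bound remains sharp. When $\kappa>\kappa_d$, further refinement adds many targets but few relevant scales, and the union bound overstates the optimal width. Allocation \eqref{eq:allocation} then accepts a larger pointwise variance in order to put more users on the finest shells. Only the first regime occurs in one dimension.

For $d=2$, $v(a)=1/2-(1-a)^2$ on $[1/2,1]$. Hence $\kappa_2=1/\sqrt2$, and the transition occurs at $k_n=n^{1/(2\sqrt2)}$. Formula \eqref{eq:A} gives
\[
 A_2(1)=(2-\sqrt2)^{2/3}\,\frac{3+\sqrt2}{5},
\]
which yields \eqref{eq:bivariate}. The optimal width is then about $0.972$ times the Bonferroni width. The gap is thus small in the plane, but unbounded as the dimension grows.

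\section{Concluding remarks}\label{sec:conclusion}

The optimal width of a locally private band for a joint distribution factors into two parts. Privacy contributes $\sqrt{\nu_\eps}$. The dimension and the grid enter through the concave majorant of the volume profile of the relevant scales. One noisy angle per user attains this width, and interaction does not improve it.

The results are first-order statements at fixed $d$ and $\eps$. The relative errors decay slowly, so at moderate sample sizes the band should be calibrated from the scores, for example by the multiplier method used in \citet{LiuHu2026}. Two questions remain open here. The first is the exact constant when only the marginal densities are bounded, so that small boxes may carry appreciable mass. The second is the size of the second-order term on the two sides of $\kappa_d$.

\appendix
\section*{Proof organization}

Appendix~\ref{app:geometry} treats the polytope, Appendix~\ref{app:upper} the protocol, Appendices~\ref{app:gaussian} and~\ref{app:lower} the converse, and Appendix~\ref{app:corollaries} the corollaries. Trace bounds on private Fisher information are known \citep{Barnes2020}; \citet{LiuChangHu2026} combine one with a multiscale Fourier prior for integrated loss. The rotation in the proof of Proposition~\ref{prop:trace} is a form of the trace duality used in convex geometry \citep{Pisier1989}. Constants may depend on $d,\eps,D,\kappa$ and on fixed tuning parameters. We use the following standard results, where $G$ is standard Gaussian and $\Phi$ is the standard normal CDF.

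\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item \emph{Bernstein's derivative inequality.} A trigonometric polynomial $U$ with angular frequencies in $[-R,R]^d$ satisfies $\|\partial_rU\|_\infty\le R\|U\|_\infty$. Its largest absolute value on a grid of spacing $h$ covering one period is therefore at least $(1-dRh)\|U\|_\infty$.
\item \emph{Gaussian concentration and isoperimetry} \citep{Ledoux2001}. If $H$ is $\sigma$-Lipschitz, then $H(G)-\E H(G)$ is sub-Gaussian with variance proxy $\sigma^2$. If $\Pp\{H(G)\le a\}=\Phi(x)$, then $\Pp\{H(G)\le a-\sigma u\}\le\Phi(x-u)$ for $u\ge0$.
\item \emph{Transport inequality} \citep{Talagrand1996}. Any random vector $G'$ can be coupled with a standard Gaussian $G''$ so that $\E\|G''-G'\|^2\le2\KL(G'\,\|\,G)$.
\item \emph{Contraction theorem} \citep{Caffarelli2000,ChewiPooladian2023}. Let $e^{-V_1}$ and $e^{-V_2}$ be smooth probability densities with $\nabla^2V_1\preceq aI$ and $\nabla^2V_2\succeq a'I\succ0$. The optimal quadratic transport map from the first to the second is the gradient of a convex function and is $\sqrt{a/a'}$-Lipschitz.
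\item \emph{H\"older's inequality for Schatten norms}, which follows from \citet{Horn1950}. With $\|\cdot\|_p$ the $\ell_p$ (quasi-)norm of the singular values, $\|PR\|_{2/3}\le\|P\|_2\|R\|_1$.
\end{enumerate}

\section{Geometry of the Scale Polytope}\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
For $d=1$, $v(a)=a$. Let $d\ge2$. By symmetry, $v'(a)/d$ is the volume of the section at $s_d=a$ of the convex polytope
\[
 \{s\ge0:|s|\le1,\ s_r\le s_d\text{ for all }r\}.
\]
By the Brunn--Minkowski inequality, $(v')^{1/(d-1)}$ is concave on $[0,1]$. It is continuous, positive in the interior, and zero at both endpoints. Hence $v'$ first increases and then decreases. So does
\[
 av'(a)-v(a)=\int_0^au\,dv'(u),
\]
which starts at zero and is negative at $a=1$. This expression has the sign of the derivative of $v(a)/a$. Its last zero is therefore $\kappa_d$, and this zero lies beyond the mode of $v'$. All assertions follow.
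\end{proof}

\begin{lemma}[A dual profile]\label{lem:profile}
Let $y(s)=d/\lambda(\|s\|_\infty)$ for $s\in\Delta$ with $\|s\|_\infty<1$. For every $x\in[0,\infty)^d$,
\[
 \int_{\Delta\cap[0,x]}y\le|x|,
 \qquad\text{and}\qquad
 \int_\Delta y^{1/3}=d^{1/3}A_d(\kappa).
\]
\end{lemma}

\begin{proof}
The image of Lebesgue measure on $\Delta$ under $s\mapsto\|s\|_\infty$ is $v'(a)\,da$ on $[0,\kappa]$. This gives the second identity. It also shows that $I(a)=\int_{\Delta\cap[0,a]^d}y$ equals $d\,b\,v(a)/v(b)$ for $a\le b$, and equals $d\min(a,\kappa)$ for $a>b$. By Lemma~\ref{lem:shape}, $I(a)\le d\,a$ for all $a$.

Now split $\Delta\cap[0,x]$ according to which coordinate is largest. The $r$th piece lies in $\{s\in\Delta:s_r=\|s\|_\infty\le x_r\}$. By symmetry, the integral of $y$ over this set is $I(x_r)/d\le x_r$. Sum over $r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bonferroni}]
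Since $\int_0^\kappa\lambda=v(\kappa)$, H\"older's inequality gives $A_d(\kappa)\le\kappa^{1/3}v(\kappa)^{2/3}$, with equality exactly when $\lambda$ is constant. This holds if $\kappa\le\kappa_d$. It fails otherwise, because then $v(\kappa)/\kappa<v(\kappa_d)/\kappa_d$.

For $\kappa=1$, we have $v(1)=1/d!$ and
\[
 \int_a^1\lambda\le v(1)-v(a)\le d(1-a)^d/d!.
\]
Applying H\"older's inequality separately on $[0,a]$ and $[a,1]$ gives
\[
 (d!)^{2/3}A_d(1)\le a^{1/3}+\{d(1-a)^d\}^{2/3}.
\]
Take $a=2(\log d)/d$.
\end{proof}

\section{Score Moments and Coverage}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
\textit{Step 1: coefficient sums.}
As $l\to\infty$, a Riemann sum over the odd integers and Frullani's integral give
\[
 \sum_{j\in\mathbb Z}\chi_l(j)|\beta_j|
 \longrightarrow\frac1\pi\int_0^\infty\frac{\chi(x)-\chi(ex)}x\,dx=\frac1\pi.
\]
For fixed $j$, all terms defining $\beta_j^{(p)}$ have the same phase. Hence
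\begin{equation}\label{eq:Bp}
 B_p=\sum_{l\in\cL_p}\prod_{r=1}^d\sum_{j\in\mathbb Z}\chi_{l_r}(j)|\beta_j|.
\end{equation}
The shell has $L_+^d\{v(a_p)-v(a_{p-1})\}+O(L^{d-1})$ elements, and only $o(L^d)$ of them have a coordinate below $\sqrt L$. This proves the formula for $B_p$, and the bound on $|S_i|$ follows.

\textit{Step 2: bias.}
For an integer $l\ge0$, let $K_l(u)=\sum_j\chi_l(j)\beta_je^{\ii ju}$, a real function. Then $\sum_lK_l(u)=\1\{u>0\}$ for $0<|u|\le1$. We have $K_0=1/2$. For $l\ge1$, the coefficient at an odd $j$ is $e^{-l}\vartheta(e^{-l}j)$ for a fixed smooth, compactly supported $\vartheta$. Summing by parts $R$ times over the odd integers gives, for every fixed $R$,
\begin{equation}\label{eq:kernel}
 |K_l(u)|\le C_R(1+e^l|u|)^{-R},\qquad |u|\le1.
\end{equation}
Since $\E e^{-\ii mN}=c_m$,
\[
 \E S_i(t)=\sum_{m=1}^M\frac{c_m^2}\Gamma
 \sum_{l:\,l/L_+\in\Delta}
 \E\prod_{r=1}^dK_{l_r}\{m(t_r-X_r')/M\}.
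\]
The density of $X'$ is at most $2^dD$. By \eqref{eq:kernel}, the product indexed by $l$ has expected absolute value at most $Ce^{-|l|}$ for $t\in[0,1]^d$. Thus the inner sum extended to all $l$ converges absolutely, and it equals $F(t)$ for $t\in\cT_n$ and every $m\le M$.

The omitted terms with $|l|>L_+$ total $O(L^{d-1}e^{-L_+})=o(n^{-1/2})$. Other terms are omitted only if $\kappa<1$. There are $O(L^d)$ of them, and each has some $l_r>\kappa L_+$. Because $|t_r-X_r'|\ge1/(4k_n)$, each is at most
\[
 C_R(k_ne^{-\kappa L_+})^R=C_Re^{-R\{\gamma\kappa-o(1)\}L}.
\]
Taking $R>2/(\gamma\kappa)$ proves the bias bound.

\textit{Step 3: second moments.}
Given $(p,j)$, the score is $B_p/\rho_p$ times a real trigonometric polynomial of degree at most $M$ in the angle $\ip j{t-X'}/M-N$. The square of this polynomial has constant term $1/(2\Gamma)$ and bounded coefficients. Its expectation thus differs from $1/(2\Gamma)$ by at most
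\[
 C\sum_{m=1}^{2M}\bigl|\E e^{\ii m\ip j{X'}/M}\bigr|.
\]
For each such $m$, the vector $mX'/M$ has a bounded density on $[0,2]^d\subset[0,2\pi]^d$. Parseval's identity gives $\sum_j|\E e^{\ii m\ip j{X'}/M}|^2\le C$. Given $p$, each frequency has probability at most $1/B_p$. By the Cauchy--Schwarz inequality, the average of the last display over $j$ is $O(B_p^{-1/2})=o(1)$. Multiplying by $\rho_p(B_p/\rho_p)^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $W_p(t)$ be $n^{-1}\sum_iS_i(t)\1\{p_i=p\}$ minus its mean, and put
\[
 U_q=\sum_{p\le q}\lambda_p^{-2/3}W_p,
 \qquad
 s_n^2=\frac{A_*}{2\Gamma n}\left(\frac{L_+}\pi\right)^{2d}.
\]
Each user belongs to one shell, so the second moments of the shell contributions add. Proposition~\ref{prop:moments} and \eqref{eq:allocation} give
\[
 \operatorname{Var}U_q(t)
 \le\{1+o(1)\}\sum_{p\le q}\frac{\lambda_p^{-4/3}B_p^2}{2\Gamma\rho_pn}
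 =\{1+o(1)\}s_n^2a_q.
\]
Also, $U_q(t)$ is an average of $n$ independent centered variables bounded by $CL^d$. Bernstein's tail inequality yields
\[
 \Pp\bigl\{|U_q(t)|>(1+\gamma/2)s_na_q\sqrt{2dL_+}\bigr\}
 \le2\exp\bigl[-\{(1+\gamma/2)^2-o(1)\}\,d\,a_qL_+\bigr].
\]
The function $U_q$ has period $2\pi M$ and frequencies bounded by $e^{a_qL_+}$ in each coordinate. Apply (F1) with spacing $e^{-a_qL_+}/L$. That grid has $\exp\{d\,a_qL_+ +o(L)\}$ points, so a union bound shows that, with probability at least $1-n^{-c}$,
\[
 \|U_q\|_\infty\le(1+\gamma)s_na_q\sqrt{2dL_+}
 \qquad\text{for all }q\le Q.
\]
With $\lambda_{Q+1}=0$, summation by parts gives
\[
 \wh F-\E\wh F=\sum_{q=1}^Q(\lambda_q^{2/3}-\lambda_{q+1}^{2/3})U_q,
 \qquad
 \sum_{q=1}^Q(\lambda_q^{2/3}-\lambda_{q+1}^{2/3})a_q=A_*.
\]
The coefficients are nonnegative because the slopes are nonincreasing. On the preceding event,
\[
 \|\wh F-\E\wh F\|_\infty\le(1+\gamma)s_nA_*\sqrt{2dL_+}
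 =\frac{(1+\gamma)^{d+3/2}}{\sqrt{2\Gamma\nu_\eps}}
 \left\{\frac{A_*}{A_d(\kappa)}\right\}^{3/2}w_n.
\]
Choose $\gamma$ small, $M$ large, and the knots fine enough that the factor multiplying $w_n$ is below $1+\eta/2$. The bias is $o(w_n)$.
\end{proof}

\section{Gaussian Maxima under a Trace Constraint}\label{app:gaussian}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
Put $\mathsf M=\E[YG^\top]$. For every orthogonal $O$, the vector $OG$ is standard Gaussian. Hence
\[
 \E\|J^{-1/2}G\|_\star=\E\|J^{-1/2}OG\|_\star
 \ge\E\ip{J^{-1/2}OG}Y=\tr(O^\top J^{-1/2}\mathsf M).
\]
The maximum of the right side over $O$ is $\|J^{-1/2}\mathsf M\|_1$. By (F5),
\[
 \|\mathsf M\|_{2/3}\le\|J^{1/2}\|_2\|J^{-1/2}\mathsf M\|_1
 =\sqrt{\tr J}\,\|J^{-1/2}\mathsf M\|_1.\qedhere
\]
\end{proof}

We next define the space of density perturbations. Fix a new $\gamma\in(0,1)$, and put $\Delta_\gamma=(1-\gamma)\Delta$. The profile $y$ of Lemma~\ref{lem:profile} is continuous and bounded on $\Delta_\gamma$. Set
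\begin{align*}
 \cL&=\{l\in\{1,2,\ldots\}^d:l/L\in\Delta_\gamma\},\\
 \cK_l&=\{j\in\mathbb Z^d:e^{l_r-1}\le|j_r|<e^{l_r}\text{ for all }r\},
 \qquad \cK=\bigcup_{l\in\cL}\cK_l,
\end{align*}
and
\[
 \omega_j=\prod_{r=1}^d\frac1{2|j_r|},\qquad
 \Omega_l=\sum_{j\in\cK_l}\omega_j=\prod_{r=1}^d\{1+O(e^{-l_r})\},\qquad
 \Omega=\sum_{l\in\cL}\Omega_l\asymp L^d.
\]
For continuous $\xi$ on $\Delta_\gamma$, bounded convergence of the associated step functions gives, uniformly over nonnegative integer vectors $c$,
\begin{equation}\label{eq:riemann}
 L^{-d}\sum_{l\in\cL,\ l\le c}\Omega_l\,\xi(l/L)
 =\int_{\Delta_\gamma\cap[0,c/L]}\xi+o(1).
\end{equation}

Let $\cH\subset L^2([0,1]^d)$ consist of the real functions $h(x)=\sum_{j\in\cK}h_je^{2\pi\ii\ip jx}$. The periodic translations $\tau_uh=h(\cdot-u)$ act orthogonally on $\cH$. Let $Y_t$ be the projection of $\1_{[0,t]}$ on $\cH$, so that
\begin{equation}\label{eq:primitive}
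 \ip h{Y_t}=\sum_{j\in\cK}h_j\prod_{r=1}^d\frac{e^{2\pi\ii j_rt_r}-1}{2\pi\ii j_r}.
\end{equation}
Put $\|h\|_\star=\sup_t|\ip h{Y_t}|$. The polynomial \eqref{eq:primitive} has degree at most $e^{(1-\gamma)\kappa L}=o(k_n)$ in each variable. By (F1), uniformly in $h\in\cH$,
\begin{equation}\label{eq:grid}
 \sup_{t\in\cT_n}|\ip h{Y_t}|\ge\{1-o(1)\}\|h\|_\star.
\end{equation}

Define $\psi\in\cH$ by
\[
 \psi_j=\{2L^{1-d}y(l/L)\omega_j\}^{1/2},\qquad j\in\cK_l.
\]
Then $\|\psi\|^2=O(L)$. The next lemma says that adding a randomly located copy of $\psi$ changes the law of white noise very little on this scale.

\begin{lemma}[Entropy of a planted signal]\label{lem:entropy}
Let $G$ be standard Gaussian in $\cH$, and let $T$ be independent of $G$ and uniform on the torus. Then $\KL(G+\tau_T\psi\,\|\,G)=o(L)$.
\end{lemma}

\begin{proof}
By translation invariance, the divergence equals
\begin{equation}\label{eq:kl}
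 \E\log\int_{[-1/2,1/2]^d}
 \exp\bigl\{\ip{\tau_u\psi}{G+\psi}-\tfrac12\|\psi\|^2\bigr\}\,du.
\end{equation}
Assign to $u$ the vector $c=c(u)$ with $c_r=\min\{\lceil L\rceil,\lfloor\log(1/|u_r|)\rfloor\}$. There are $O(L^d)$ possible values, and the set of $u$ with a given value $c$ has volume at most $2^de^{-|c|}$. Let $\psi^c$ be the part of $\psi$ on the blocks $l\le c$, and put $e_u=\tau_u\psi-\psi^{c(u)}$. Expanding $\|e_u\|^2$ shows that the exponent in \eqref{eq:kl} equals
\begin{equation}\label{eq:split}
 \ip{\psi^c}G+\bigl\{\ip{e_u}G-\tfrac12\|e_u\|^2\bigr\}
 +\tfrac12\|\psi^c\|^2+\ip{\tau_u\psi}{\psi-\psi^c}.
\end{equation}

By \eqref{eq:riemann} and Lemma~\ref{lem:profile}, the third term satisfies
\[
 \tfrac12\|\psi^c\|^2=L\int_{\Delta_\gamma\cap[0,c/L]}y+o(L)\le|c|+o(L),
\]
uniformly in $c$. The fourth term is
\[
 2L^{1-d}\sum_{l\in\cL,\ l\not\le c}y(l/L)
 \prod_{r=1}^d\ \sum_{e^{l_r-1}\le j<e^{l_r}}\frac{\cos(2\pi ju_r)}j.
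\]
By summation by parts, the $r$th factor is at most $C\min\{1,e^{-l_r}/|u_r|\}$ in absolute value. If $l_r>c_r$, then $c_r<\lceil L\rceil$, so $|u_r|>e^{-c_r-1}$ and this factor is at most $Ce^{c_r-l_r}$. Every $l\not\le c$ has such a coordinate. Summing the geometric series in that coordinate, and over the $O(L^{d-1})$ values of the others, shows that the fourth term is $O(1)$.

Bound the first term of \eqref{eq:split} by its maximum over $c$, and take that maximum outside the integral. The exponential of the second term has mean one. Jensen's inequality now bounds \eqref{eq:kl} by
\[
 \E\max_c\ip{\psi^c}G+\log\sum_c2^de^{-|c|}e^{|c|+o(L)}
 \le C\sqrt{L\log L}+o(L)=o(L).\qedhere
\]
\end{proof}

\begin{lemma}[Uniform Gaussian lower bound]\label{lem:gaussian}
Uniformly over positive definite operators $J$ on $\cH$,
\[
 \E\|J^{-1/2}G\|_\star\ge\{1-o(1)\}\frac{\sqrt2}{\pi^d}
 \left(\int_{\Delta_\gamma}y^{1/3}\right)^{3/2}
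 \frac{L^{d+1/2}}{\sqrt{\tr J}}.
\]
\end{lemma}

\begin{proof}
\textit{Step 1: an invariant coupling.}
Let $G'=G+\tau_T\psi$. By Lemma~\ref{lem:entropy} and (F3), on an extension of the probability space there is a standard Gaussian $G''$ with $\E\|G''-G'\|^2=o(L)$. Put $\wt\psi=\E[\tau_{-T}G'']$. Since $\E[\tau_{-T}G']=\psi$, Jensen's inequality gives
\begin{equation}\label{eq:close}
 \|\wt\psi-\psi\|^2=o(L).
\end{equation}
Let $\wt T$ be uniform on the torus and independent of everything else, and set $\wt G=\tau_{\wt T-T}G''$. The shift $\wt T-T$ is independent of $G''$, so $\wt G$ is standard Gaussian. Moreover, $\E(\wt G\mid\wt T)=\tau_{\wt T}\wt\psi$.

\textit{Step 2: singular values.}
Apply Proposition~\ref{prop:trace} to the pair $(Y_{\wt T},\wt G)$. The adjoint of $\E[Y_{\wt T}\wt G^\top]$ maps $h$ to
\[
 \int_{[0,1]^d}\ip h{Y_t}\,\wt\psi(\cdot-t)\,dt,
\]
the convolution of \eqref{eq:primitive} with $\wt\psi$. Expand the product in \eqref{eq:primitive}. Every term that uses a factor $-1$ has a frequency with a zero coordinate, and the convolution annihilates it. The operator is therefore diagonal in the Fourier basis, with singular values $\pi^{-d}\omega_j|\wt\psi_j|$, $j\in\cK$.

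By \eqref{eq:riemann},
\begin{align*}
 \sum_{j\in\cK}(\omega_j\psi_j)^{2/3}
 &=(2L^{1-d})^{1/3}\sum_{l\in\cL}\Omega_l\,y(l/L)^{1/3}\\
 &=\{1+o(1)\}2^{1/3}L^{(2d+1)/3}\int_{\Delta_\gamma}y^{1/3}.
\end{align*}
The function $x^{2/3}$ is subadditive. By H\"older's inequality and \eqref{eq:close}, replacing $\psi_j$ by $|\wt\psi_j|$ changes the sum by at most
\[
 \sum_j(\omega_j|\wt\psi_j-\psi_j|)^{2/3}
 \le\Omega^{2/3}\|\wt\psi-\psi\|^{2/3}=o(L^{(2d+1)/3}).
\]
Raising the sum to the power $3/2$ proves the lemma.
\end{proof}

\section{The Converse for Interactive Protocols}\label{app:lower}

\begin{lemma}[Pathwise information budget]\label{lem:budget}
Fix a protocol \eqref{eq:protocol}. For almost every transcript $z$ there are functions $g_1,\ldots,g_n$ on $[0,1]^d$ such that the likelihood ratio of any density $1+h$ to the uniform density is $\prod_i(1+\ip{g_i}h)$, and
\[
 \|g_i\|_2^2\le1/\nu_\eps,\qquad |\ip{g_i}h|\le\|h\|_\infty.
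\]
\end{lemma}

\begin{proof}
Transcripts with some $\int\phi_i(z,x)\,dx=0$ have probability zero under every density. For the others, define $1+g_i=\phi_i(z,\cdot)/\int\phi_i(z,x)\,dx$. Integrating \eqref{eq:protocol} gives the likelihood ratio. Since $1+g_i$ is a probability density and $\int h=0$, we have $|\ip{g_i}h|=|\ip{1+g_i}h|\le\|h\|_\infty$.

Let $m$ be the essential infimum of $1+g_i$. Then $m\le1+g_i\le e^\eps m$ almost everywhere. Integrating $(1+g_i-m)(e^\eps m-1-g_i)\ge0$ gives
\[
 \|g_i\|_2^2\le(1-m)(e^\eps m-1)\le\frac{(e^\eps-1)^2}{4e^\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:profile} and monotone convergence, we can fix $\gamma$ so that
\begin{equation}\label{eq:gamma}
 \left(\int_{\Delta_\gamma}y^{1/3}\right)^{3/2}
 \ge(1-\eta/3)\sqrt d\,A_d(\kappa)^{3/2}.
\end{equation}
All estimates below are uniform over protocols, estimators, and transcripts.

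\textit{Step 1: the prior.}
Let $J_0$ multiply the $j$th Fourier coefficient by $n\omega_j/(\Omega\sqrt L)$, so that $\tr J_0=n/\sqrt L$. The Fourier coefficients of $Y_t$ are bounded by $\omega_j$. Under $h\sim N(0,J_0^{-1})$, the variance of $\ip h{Y_t}$ is therefore at most
\[
 \sigma_n^2=\Omega^2\sqrt L/n=o(w_n^2).
\]
A block $\cK_l$ has at most $2^de^{|l|}$ elements, each with $\omega_j^{-1}\le2^de^{|l|}$, and $|l|\le(1-\gamma)L$. Hence the variance of $h(x)$ is
\begin{equation}\label{eq:varsigma}
 \varsigma_n^2=\frac{\Omega\sqrt L}n\sum_{j\in\cK}\omega_j^{-1}
 \le CL^{2d+1/2}n^{-\gamma}.
\end{equation}
Put $\zeta=\varsigma_n^{1/2}$ and $\mathcal G=\{h\in\cH:\|h\|_\infty\le\zeta/2\}$. Let the prior $\Pi$ be $N(0,J_0^{-1})$ conditioned on $\mathcal G$. By (F1) and a union bound over $e^{O(L)}$ points,
\begin{equation}\label{eq:inner}
 \Pi\{\|h\|_\infty>\zeta/4\}\longrightarrow0.
\end{equation}
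For large $n$, every $h\in\mathcal G$ gives a density $1+h\in\cP$, with CDF $F_h(t)=\prod_rt_r+\ip h{Y_t}$. No frequency in $\cK$ has a zero coordinate, so the marginals are uniform when $d\ge2$. We use the same formula to define $F_h$ for all $h\in\cH$.

\textit{Step 2: a Gaussian representation.}
Choose a smooth function $\varphi$ on $\mathbb R$ that equals $-\log(1+u)$ for $|u|\le\zeta/2$ and satisfies $(1+\zeta)^{-2}\le\varphi''\le(1-\zeta)^{-2}$ everywhere. Fix a transcript $z$, let $\bar g_i$ be the projection of $g_i$ on $\cH$, and set
\[
 V(h)=\tfrac12\ip h{J_0h}+\sum_{i=1}^n\varphi(\ip{g_i}h),
 \qquad J=J_0+\sum_{i=1}^n\bar g_i\bar g_i^\top.
\]
Let $\wt\Pi_z$ have density proportional to $e^{-V}$ on $\cH$. By Lemma~\ref{lem:budget}, the posterior is exactly $\wt\Pi_z(\cdot\mid\mathcal G)$, and
\begin{equation}\label{eq:trace}
 \tr J\le\frac n{\nu_\eps}+\frac n{\sqrt L},
 \qquad
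 (1+\zeta)^{-2}J\preceq\nabla^2V\preceq(1-\zeta)^{-2}J.
\end{equation}

Let $\Theta$ be the optimal transport map from the standard Gaussian to the law of $J^{1/2}h$ under $\wt\Pi_z$. Applying (F4) in both directions shows that $\Theta$ is $(1+\zeta)$-Lipschitz and that its inverse is $(1-\zeta)^{-1}$-Lipschitz. Its derivative is symmetric and positive semidefinite almost everywhere, so its eigenvalues lie in $[1-\zeta,1+\zeta]$. Thus $\Theta-\mathrm{id}$ is $\zeta$-Lipschitz, and a draw from $\wt\Pi_z$ can be written as
\begin{equation}\label{eq:representation}
 h=J^{-1/2}\Theta(G)=h_z+J^{-1/2}G+J^{-1/2}R(G),
\end{equation}
where $h_z$ is nonrandom, $R$ is $\zeta$-Lipschitz, and $\E R(G)=0$.

Since $J\succeq J_0$, we have $\|J^{-1/2}Y_t\|\le\sigma_n$. Each $\ip{J^{-1/2}R(G)}{Y_t}$ is therefore a centered $\zeta\sigma_n$-Lipschitz function of $G$. By (F1) and (F2),
\begin{equation}\label{eq:remainder}
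 \E\|J^{-1/2}R(G)\|_\star\le C\zeta\sigma_n\sqrt L=o(w_n).
\end{equation}

\textit{Step 3: the loss under $\wt\Pi_z$.}
Let $\mathcal E(h)=\|\wt F-F_h\|_{\cT_n}$, where $\wt F$ is fixed by $z$ and may be assumed bounded. Because $G$ is symmetric, the triangle inequality shows that adding a fixed function to $\ip{J^{-1/2}G}{Y_t}$ cannot decrease its expected supremum norm. Combining \eqref{eq:representation}, \eqref{eq:remainder}, and \eqref{eq:grid} gives
\[
 \int\mathcal E\,d\wt\Pi_z\ge\{1-o(1)\}\E\|J^{-1/2}G\|_\star-o(w_n).
\]
By Lemma~\ref{lem:gaussian}, \eqref{eq:gamma}, and \eqref{eq:trace}, this is at least $(1-\eta/2)w_n$ for large $n$. As a function of $G$, the loss is $2\sigma_n$-Lipschitz. Hence (F2) gives
\begin{equation}\label{eq:pseudo}
 \wt\Pi_z\{\mathcal E\le(1-\eta)w_n\}
 \le\delta_n:=\exp\left(-\frac{\eta^2w_n^2}{32\sigma_n^2}\right)\longrightarrow0.
\end{equation}

\textit{Step 4: removing the extension.}
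If $\wt\Pi_z(\mathcal G)\ge1/2$, the event in \eqref{eq:pseudo} has posterior probability at most $2\delta_n$.

Otherwise, $\wt\Pi_z(\mathcal G)=\Phi(x)$ for some $x<0$. The norm $\|h\|_\infty$ is a $2\varsigma_n$-Lipschitz function of $G$. With $u_n=\zeta/(8\varsigma_n)\to\infty$, isoperimetry gives
\[
 \wt\Pi_z\{\|h\|_\infty\le\zeta/4\}\le\Phi(x-u_n)\le e^{-u_n^2/2}\Phi(x).
\]
For such a transcript, the event $\{\|h\|_\infty\le\zeta/4\}$ thus has posterior probability at most $e^{-u_n^2/2}$.

Averaging over transcripts in the two cases yields
\[
 \int\Pp_{1+h}\{\mathcal E(h)\le(1-\eta)w_n\}\,\Pi(dh)
 \le2\delta_n+e^{-u_n^2/2}+\Pi\{\|h\|_\infty>\zeta/4\}.
\]
The right side tends to zero by \eqref{eq:inner}, which proves (ii). Parts (i) and (ii) place $w_n^*(\alpha)/w_n$ in $[1-\eta,1+\eta]$ for all large $n$, and $\eta$ is arbitrary.
\end{proof}

\begin{remark}[Smooth densities]\label{rem:smooth}
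The grid enters this proof only through \eqref{eq:grid}, so the construction can be run with any exponent $\kappa'\in(0,\kappa]$. Fix an integer $m$ and take $\kappa'<1/\{4\max(d,m)\}$. Using $|l|\le d\kappa'L$ in \eqref{eq:varsigma} gives $\zeta\le n^{-1/8}$ for large $n$. By (F1), all derivatives of $h\in\mathcal G$ up to order $m$ are $O(n^{m\kappa'/2-1/8})=o(1)$. A lower bound of order $(\log n)^{d+1/2}/\sqrt n$ therefore holds on every $C^m$ neighborhood of the uniform density.
\end{remark}

\section{Proofs for Percentile Ranks and Streaming Bands}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:copula}]
For densities with uniform marginals, $C=F$. The lower bound thus follows from Theorem~\ref{thm:main}(ii), even when the marginals are known.

For the upper bound, the first cohort assigns $\lfloor n/L\rfloor$ users to each coordinate. Theorem~\ref{thm:main}(i) in dimension one gives continuous estimates $\wh F_r$ and a deterministic $\xi_n\asymp L^2/\sqrt n$ such that
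\[
 \max_r\|\wh F_r-F_r\|_\infty\le\xi_n
\]
with probability tending to one. We work on this event. Since $d\ge2$, we have $\xi_n=o(w_n)$.

Put $k'=\min\{k_n,\lfloor1/(2\xi_n)\rfloor\}$, which has the same exponent $\kappa$ as $k_n$. Set $q_{r,0}=0$ and $q_{r,k'}=1$. For $0<m<k'$, let $q_{r,m}$ be the first point of $[0,1]$ at which $\wh F_r\ge m/k'$, or $1$ if there is none. These points are ordered, and continuity of $F_r$ gives $|F_r(q_{r,m})-m/k'|\le\xi_n$.

Each remaining user finds the cell of this product partition that contains the record. The user then replaces the record by a uniform point of the regular $k'$-grid cell with the same index. Each cell has probability at most $D(1/k'+2\xi_n)^d\le D(2/k')^d$, so the new density is at most $2^dD$. A copula is $1$-Lipschitz in each coordinate. Hence the new CDF differs from $C$ by at most $d\xi_n$ on the $k'$-grid.

Apply Theorem~\ref{thm:main}(i) to these $\{1-o(1)\}n$ users, conditionally on the first cohort. If $k'<k_n$, use the estimate at the nearest point of the $k'$-grid, at a further cost of at most $d/k'=O(\xi_n)$. Both additional errors are $o(w_n)$.
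\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Fix a tuning for which Theorem~\ref{thm:main}(i) holds with $\eta/2$. Let $\mu_n(p,j)$ be its query distribution at horizon $n$. Given the query, the channel \eqref{eq:report} does not depend on $n$.

Fix a small $\theta>0$. As $n$ ranges over $[\theta i,i/\theta]$, the value $L_+$ changes by $O(1)$. The union of the corresponding $p$th shells therefore exceeds any one of them by $O(L^{d-1})$ indices. By \eqref{eq:Bp},
\[
 \sum_{p,j}\ \max_{\theta i\le n\le i/\theta}\mu_n(p,j)\longrightarrow1
 \qquad(i\to\infty).
\]
User $i$ receives a query drawn from $\bar\mu_i$, the normalization of this maximum. For large $i$, we have $\bar\mu_i\ge(1-\theta)\mu_n$ throughout the indicated range.

The server updates its estimate at the times $n_q=\lceil(1+\theta)^q\rceil$. Put $n_q'=\lfloor(1-3\theta)n_q\rfloor$. At time $n_q$, it independently retains each report with $\theta n_q<i\le n_q$ with probability
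\[
 (1-\theta)\mu_{n_q'}(p_i,j_i)/\bar\mu_i(p_i,j_i).
\]
Each report is then retained with overall probability $1-\theta$. The retained reports are i.i.d., with the law they have in Algorithm~\ref{alg:main} at horizon $n_q'$. At least $n_q'$ are retained, except with probability $e^{-c'n_q}$. The server applies the estimator to the first $n_q'$ of them and keeps the result until time $n_{q+1}$.

The error exceeds $(1+\eta/2)w_{n_q'}$ with probability at most $(n_q')^{-c}+e^{-c'n_q}$, which is summable in $q$. For $\theta$ small and $q$ large, $(1+\eta/2)w_{n_q'}\le(1+\eta)w_n$ whenever $n_q\le n<n_{q+1}$. Choose $n_0$ so that the remaining sum of failure probabilities is at most $\alpha$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aamand et~al.(2025)]{Aamand2025}
Aamand, A., Boninsegna, F., Gentle, A., Imola, J., and Pagh, R. (2025).
Lightweight protocols for distributed private quantile estimation.
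\emph{Proceedings of the 42nd International Conference on Machine Learning}, PMLR 267, 27--58.

\bibitem[Bairaktari et~al.(2026)]{BDL2026}
Bairaktari, K., Dahl, M. E., and Larsen, K. G. (2026).
The binary tree mechanism is optimal for differentially private continual counting.
arXiv:2607.00876.

\bibitem[Barnes et~al.(2020)]{Barnes2020}
Barnes, L. P., Chen, W.-N., and \"Ozg\"ur, A. (2020).
Fisher information under local differential privacy.
\emph{IEEE Journal on Selected Areas in Information Theory} \textbf{1}, 645--659.

\bibitem[Bolthausen and Kistler(2006)]{BK2006}
Bolthausen, E. and Kistler, N. (2006).
On a nonhierarchical version of the generalized random energy model.
\emph{Annals of Applied Probability} \textbf{16}, 1--14.

\bibitem[Bovier and Kurkova(2004)]{BovierKurkova2004}
Bovier, A. and Kurkova, I. (2004).
Derrida's generalized random energy models 2: Models with continuous hierarchies.
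\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} \textbf{40}, 481--495.

\bibitem[Caffarelli(2000)]{Caffarelli2000}
Caffarelli, L. A. (2000).
Monotonicity properties of optimal transportation and the FKG and related inequalities.
\emph{Communications in Mathematical Physics} \textbf{214}, 547--563.

\bibitem[Chetty et~al.(2014)]{Chetty2014}
Chetty, R., Hendren, N., Kline, P., and Saez, E. (2014).
Where is the land of opportunity? The geography of intergenerational mobility in the United States.
\emph{Quarterly Journal of Economics} \textbf{129}, 1553--1623.

\bibitem[Chewi and Pooladian(2023)]{ChewiPooladian2023}
Chewi, S. and Pooladian, A.-A. (2023).
An entropic generalization of Caffarelli's contraction theorem via covariance inequalities.
\emph{Comptes Rendus Math\'ematique} \textbf{361}, 1471--1482.

\bibitem[Cormode et~al.(2019)]{Cormode2019}
Cormode, G., Kulkarni, T., and Srivastava, D. (2019).
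Answering range queries under local differential privacy.
\emph{Proceedings of the VLDB Endowment} \textbf{12}, 1126--1138.

\bibitem[Edmonds et~al.(2020)]{ENU2020}
Edmonds, A., Nikolov, A., and Ullman, J. (2020).
The power of factorization mechanisms in local and central differential privacy.
\emph{Proceedings of the 52nd ACM Symposium on Theory of Computing}; arXiv:1911.08339.

\bibitem[Fichtenberger et~al.(2023)]{FHU2023}
Fichtenberger, H., Henzinger, M., and Upadhyay, J. (2023).
Constant matters: Fine-grained error bound on differentially private continual observation.
\emph{Proceedings of the 40th International Conference on Machine Learning}, PMLR 202.

\bibitem[Horn(1950)]{Horn1950}
Horn, A. (1950).
On the singular values of a product of completely continuous operators.
\emph{Proceedings of the National Academy of Sciences} \textbf{36}, 374--375.

\bibitem[Kiefer(1961)]{Kiefer1961}
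Kiefer, J. (1961).
On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm.
\emph{Pacific Journal of Mathematics} \textbf{11}, 649--660.

\bibitem[Ledoux(2001)]{Ledoux2001}
Ledoux, M. (2001).
\emph{The Concentration of Measure Phenomenon}.
American Mathematical Society, Providence, RI.

\bibitem[Liu et~al.(2026)]{LiuChangHu2026}
Liu, Y., Chang, X., and Hu, Q. (2026).
Sharp critical rates for locally private distribution estimation.
arXiv:2611.01289.

\bibitem[Liu and Hu(2026)]{LiuHu2026}
Liu, Y. and Hu, Q. (2026).
Infinite quantiles inference under local differential privacy.
arXiv:2611.01353.

\bibitem[Matou\v{s}ek et~al.(2020)]{MNT2020}
Matou\v{s}ek, J., Nikolov, A., and Talwar, K. (2020).
Factorization norms and hereditary discrepancy.
\emph{International Mathematics Research Notices} \textbf{2020}, 751--780.

\bibitem[Pisier(1989)]{Pisier1989}
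Pisier, G. (1989).
\emph{The Volume of Convex Bodies and Banach Space Geometry}.
Cambridge University Press, Cambridge.

\bibitem[Talagrand(1996)]{Talagrand1996}
Talagrand, M. (1996).
Transportation cost for Gaussian and other product measures.
\emph{Geometric and Functional Analysis} \textbf{6}, 587--600.

\bibitem[Wang et~al.(2020)]{Wang2020}
Wang, S., Qian, Y., Du, J., Yang, W., Huang, L., and Xu, H. (2020).
Set-valued data publication with local privacy: Tight error bounds and efficient mechanisms.
\emph{Proceedings of the VLDB Endowment} \textbf{13}, 1234--1247.

\bibitem[Ye and Barg(2018)]{YeBarg2018}
Ye, M. and Barg, A. (2018).
Optimal schemes for discrete distribution estimation under locally differential privacy.
\emph{IEEE Transactions on Information Theory} \textbf{64}, 5662--5676.

\end{thebibliography}
\end{document}
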